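# The Number of Recognition Classes Generated by Monotone Boolean Functions with a Margin

Claude

*Autonomous unpublished manuscript*

A monotone Boolean function of $n$ variables and a margin $\varphi$ define two classes of admissible rows: the units and the zeros at distance at least $\varphi$ from the boundary. We count the different classes that arise. For $\varphi=0$ this is Dedekind's problem. Put $N=\binom{n-\varphi}{\lfloor (n-\varphi)/2\rfloor}$. The logarithm of the number of classes of units has order $N\log(\varphi+2)$ for all $0\le\varphi\le n-2$. When $\varphi$ and $n-\varphi$ both tend to infinity, it is asymptotic to $\frac34N\log\varphi$. Under the same assumption, the constant for pairs of classes is $\frac32$ if $\varphi/\sqrt n\to0$ and $\frac34$ if $\varphi/\sqrt n\to\infty$, and the constant for maximal $(\varphi+1)$-intersecting families of sets of unrestricted size is $\frac38$.

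*AMS Subj. Classification:* 06E30, 05D05, 05A16, 62H30

*Key Words:* pattern recognition, monotone Boolean function, Dedekind's problem, exterior algebra

## 1. Description of the model

Objects are points $x\in\{0,1\}^n$, with the Hamming distance $\rho$. We write $J_x\subseteq[n]$ for the set of unit coordinates of $x$. Let $f$ be a monotone Boolean function with set of units $D_1$ and set of zeros $D_0$. Let $\Gamma$ consist of the points that have a neighbour with the opposite value of $f$. Todorova [1] fills the training and control tables of an estimate calculating algorithm from the classes
$$D_i^\varphi=\{x\in D_i:\rho(x,\Gamma)\ge\varphi\},\qquad i=0,1 .$$
The distance to the empty set is taken to be infinite. We call $D_1^\varphi$ the *core* of $f$.

The paper [1] gives a criterion for faultless recognition and notes that the core is again the set of units of a monotone function. It measures the scope of the model by counting functions $f$. An algorithm, however, sees only the two classes, and very many functions produce the same classes. The information that it has to acquire is the logarithm of the number of different classes. Our task is to find this quantity.

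Let $\psi_\varphi(n)$ be the number of different cores, and $\Psi_\varphi(n)$ the number of different pairs $(D_1^\varphi,D_0^\varphi)$. Logarithms are binary, and throughout
$$u=n-\varphi,\qquad N=\binom{u}{\lfloor u/2\rfloor}.$$

**Theorem 1.** *(a) There are absolute constants $c,C>0$ such that, for $0\le\varphi\le n-2$,*
$$cN\log(\varphi+2)\le\log\psi_\varphi(n)\le CN\log(\varphi+2).$$
*(b) If $\varphi\to\infty$ and $n-\varphi\to\infty$, at arbitrary rates, then*
$$\log\psi_\varphi(n)\sim\tfrac34N\log\varphi .$$

**Theorem 2.** *Let $\varphi\to\infty$ and $n-\varphi\to\infty$. Then*
$$\log\Psi_\varphi(n)\sim\begin{cases}\frac32N\log\varphi,&\text{if }\varphi/\sqrt n\to0,\\[2pt] \frac34N\log\varphi,&\text{if }\varphi/\sqrt n\to\infty.\end{cases}$$

In the first range the information in the two classes adds up. In the second, one class carries almost all of it. At the margin $\varphi=\lfloor n/4\rfloor$, the scale considered in [1], a pair of classes contains $\Theta(2^{3n/4}n^{-1/2}\log n)$ bits, while the function contains $\Theta(2^nn^{-1/2})$.

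A family of subsets of $[n]$ is *$t$-intersecting* if any two members, equal or not, share at least $t$ elements. Let $\mu_t(n)$ be the number of such families that are maximal under inclusion.

**Theorem 3.** *If $\varphi\to\infty$ and $n-\varphi\to\infty$, then $\log\mu_{\varphi+1}(n)\sim\frac38N\log\varphi$.*

For $\varphi=0$, Kleitman [2] proved $\log\psi_0(n)\sim N$. The closest results for positive margins concern sets of prescribed size. Ilinca and Kahn [3] counted the maximal antichains in two consecutive layers, which is a one-layer analogue of the case $\varphi=1$. Maximal uniform intersecting and cross-intersecting families were bounded in [4, 5] by means of small generating subfamilies. Nagy and Patkós [6] found the order of the logarithm of the number of maximal intersecting families of fixed uniformity. The related problem on the size of the ground set was settled asymptotically in [7]. In our setting, counting generating subfamilies gives only $\log\psi_\varphi(n)=O(N(\varphi+\log n))$; see Section 7.

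## 2. Criterion for a set to be a core

Sets $X,Y\subseteq[n]$ *conflict* if $|X\cup Y|\ge u$. A pair of families $(\mathcal X,\mathcal Y)$ is *closed* if each family consists of all sets that conflict with no member of the other. Both families are then down-sets, that is, closed under taking subsets. Every pair without conflicts extends to a closed pair.

**Lemma 1.** *A set $D\subseteq\{0,1\}^n$ is a core if and only if $\{[n]\setminus J_x:x\in D\}$ is the first family of a closed pair. Hence $\psi_\varphi(n)$ is the number of closed pairs.*

Proof. For $x\in D_1$ we have $\rho(x,\Gamma)=\rho(x,D_0)-1$, so the core is $\{x:\rho(x,D_0)>\varphi\}$. Put $X=[n]\setminus J_x$. By monotonicity,
$$\rho(x,D_0)=\min_{y\in D_0}\big(n-|X\cup J_y|\big).$$
Thus $x$ is in the core exactly when $X$ conflicts with no $J_y$, $y\in D_0$. The sets $J_y$ form an arbitrary down-set. ■

Two closed pairs have an empty family, and we ignore them in upper bounds. In the others, all sets have fewer than $u$ elements.

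An *edge of class $k$* is a pair of disjoint sets $(Y,X)$ with $|Y|=k$ and $|X|=u-k$. Two down-sets that contain conflicting sets are joined by an edge.

We use exterior algebra in the manner of Lovász [8], and leading monomials in the manner of Scott and Wilmer [9]. Let $W$ have basis $w_1,\dots,w_m$, and let $\iota_j$ be contraction with the $j$-th dual vector. Let $E$ be another space with an ordered basis. The monomials of $\Lambda W\otimes E$ are indexed by pairs $(A,i)$ with $A\subseteq[m]$. Order them first by $i$ and then by $\sum_{j\in A}2^j$.

A subspace $\mathcal L$ has exactly $\dim\mathcal L$ leading monomials. Denote their set by $\operatorname{in}\mathcal L$. The order has the following property.

> (1) If $x$ has leading monomial $(A,i)$, then $\iota_jx$ has leading monomial $(A-j,i)$ for $j\in A$, and $w_j\wedge x$ has leading monomial $(A+j,i)$ for $j\notin A$.

Take vectors $v_e\in\mathbb R^m$, $e\in[n]$, with algebraically independent coordinates, and put $v_Y=\bigwedge_{e\in Y}v_e$. Let $\operatorname{rk}_m\mathcal F$ be the dimension of $\langle\mathcal F\rangle=\operatorname{span}\{v_Y:Y\in\mathcal F\}$. For a down-set $\mathcal F$, let $\partial\mathcal F$ consist of its non-maximal members.

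**Lemma 2.** *If $\mathcal F$ is a down-set, then $\operatorname{in}\langle\mathcal F\rangle$ is a down-set with at least $\operatorname{rk}_m\mathcal F-\operatorname{rk}_m\partial\mathcal F$ maximal members. For $m=u+j$, $j\ge0$, this difference is at most $2^jN$.*

Proof. Contractions map $\langle\mathcal F\rangle$ into its subspace $\langle\partial\mathcal F\rangle$. By (1), $\operatorname{in}\langle\mathcal F\rangle$ is a down-set whose non-maximal members lie in $\operatorname{in}\langle\partial\mathcal F\rangle$. Apply Sperner's theorem. ■

## 3. Construction of many cores

We begin with the lower bounds. The construction develops ideas of Erdős and Lovász [10] and the lexicographic skew system in [6].

Fix $b\ge4$ and write $[n]=P\sqcup G$, where $P=[\varphi+b]$ and $|G|=u-b$. A *word* is an ordered partition $(A,B)$ of $[b-h-1]$, where $2\le h\le b-2$ and either part may be empty. Given an $h$-set $I\subseteq P\setminus(A\cup B)$, define the *parts* of the word as follows.

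- If $b-h-1\in A$, the $Y$-parts are $A+e$ for $e\in I$, and the $X$-part is $B\cup I$.
- If $b-h-1\in B$, the $Y$-part is $A\cup I$, and the $X$-parts are $B+e$ for $e\in I$.

The $Y$-parts have a common size $k$, and the $X$-parts have size $b-k$.

Read a word from left to right. It ends at the first moment when $|A|=k-1$ or $|B|=b-k-1$. Hence no word is a proper prefix of another with the same $k$. Number the words $1,\dots,p$ by increasing $k$, and lexicographically for equal $k$, with $A$ before $B$.

For $i<j$, a $Y$-part of word $i$ and an $X$-part of word $j$ have a union of size less than $b$. Indeed, either their sizes add up to less than $b$, or both contain the first position at which the words differ.

Choose integers $\ell_1>\dots>\ell_p$, all of the form $|G|/2+o(\sqrt u)$, with gaps at least $b$. For each $i$ and each $\ell_i$-set $F\subseteq G$, choose a set $I(i,F)$ for word $i$. Form the sets
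$$Y=F\cup(Y\text{-part}),\qquad X=(G\setminus F)\cup(X\text{-part}).$$
If $Y$ comes from $(i,F)$ and $X$ from $(j,F')$, then
$$|X\cup Y|=u-b-|F'\setminus F|+|(X\cup Y)\cap P| .$$
This is less than $u$ in every case:

- for $i<j$, the last term is less than $b$;
- for $i>j$, it is less than $2b$, and $|F'\setminus F|\ge b$;
- for $i=j$ and $F\ne F'$, it is at most $b$, and $|F'\setminus F|\ge1$;
- for $(i,F)=(j,F')$, the two parts intersect.

Each system of choices therefore extends to a closed pair. Two different values of some $I(i,F)$ give a $Y$ of one system and an $X$ of the other that form an edge. So different systems give different closed pairs.

For each word there are $(1+o(1))2^{-b}N$ sets $F$ and $\binom{\varphi+h+1}{h}$ sets $I$. For each $h$ there are $2^{b-h-1}$ words. Consequently
$$\log\psi_\varphi(n)\ge(1-o(1))\,N\log\varphi\sum_{h=2}^{b-2}h2^{-h-1}.$$
The sum tends to $\frac34$ as $b\to\infty$. This is the lower bound of Theorem 1(b).

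For Theorem 1(a), take instead $b=2$, the single word $A=B=\varnothing$ with $h=1$, and $\ell_1=\lfloor|G|/2\rfloor$. Both parts equal $I$, and we get $\psi_\varphi(n)\ge(\varphi+2)^{N/4}$.

For Theorem 3, note that complementation turns the maximal $(\varphi+1)$-intersecting families into the closed pairs with $\mathcal X=\mathcal Y$. Exchanging $A$ and $B$ reverses the order of the words and fixes none of them. Choose $\ell_i+\ell_{p+1-i}=|G|$ and require $I(i,F)=I(p+1-i,G\setminus F)$. The sets $X$ and the sets $Y$ then form the same family, and half of the choices remain free. This gives the constant $\frac38$.

For Theorem 2, we always have $\Psi_\varphi\ge\psi_\varphi$. Suppose that $\varphi=o(\sqrt n)$, so that we may take all $\ell_i>|G|/2+\varphi$. Take two independent systems of choices, with sets $X,Y$ and $X',Y'$. Identify points with sets, and prescribe

- the value $1$ within distance $\varphi$ of each $[n]\setminus X$, and the value $0$ at each $Y$;
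- the value $0$ within distance $\varphi$ of each $X'$, and the value $1$ at each $[n]\setminus Y'$.

No prescribed unit lies below a prescribed zero. Within one system this follows from the absence of conflicts. The units of the first system contain more than half of $G$, and the zeros of the second contain less than half. The units of the second contain at least $\varphi>b$ elements of $P$, and the zeros of the first contain fewer than $b$.

So the prescription extends to a monotone function. As above, its set $D_1^\varphi$ determines the first system, and its set $D_0^\varphi$ determines the second. This gives the constant $\frac32$.

## 4. Structure of the containers

A *container* is a pair $(\mathcal A,\mathcal B)$ of down-sets whose members have fewer than $u$ elements. It *contains* the closed pair $(\mathcal X,\mathcal Y)$ if $\mathcal X\subseteq\mathcal A$ and $\mathcal Y\subseteq\mathcal B$. For $X\in\mathcal A$ put
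$$\mathcal N(X)=\{Y\in\mathcal B:(Y,X)\text{ is an edge}\},$$
$$\delta(X)=\operatorname{rk}_{u+3}\mathcal B-\operatorname{rk}_{u+3}\{Y\in\mathcal B:|X\cup Y|<u\}.$$
All definitions and statements also apply with the two sides exchanged. A *$V$-container* is one in which $\delta\le V$ on both sides.

**Lemma 3.** *Let $V\ge1$ be an integer and $L=V^2$. Let $X\in\mathcal A$ in a $V$-container, and put $k=u-|X|$.*

*(a) $|\mathcal N(X)|\le V^2(\varphi+1)^{3V^{1/3}}$.*

*(b) There are at most $V$ sets, called the kernels of $\mathcal N(X)$, such that every member of $\mathcal N(X)$ contains one of them. They avoid $X$ and have sizes between $k-L$ and $k$.*

*(c) The members of $\mathcal B$ conflicting with $X$ have at most $V$ different intersections with $X$. Each intersection has at most $\log V$ elements, and their union $B(X)$ has at most $V$ elements.*

*(d) If $V\le u/2$, then $|X\cup Y|\le u$ for all $Y\in\mathcal B$.*

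Proof. Multiplication by $v_X$ annihilates $v_Y$ for every $k$-set $Y$ that does not conflict with $X$. So the vectors $v_Y\wedge v_X$, $Y\in\mathcal N(X)$, have rank at most $V$.

Call $Y_1,\dots,Y_m\in\mathcal N(X)$ a *$J$-sequence* if for each $i$ some set $Q_i$ of at most $J$ elements avoids $X\cup Y_i$ and meets all later terms. Multiplication by the $v_{Q_i}$ shows that

> (2) every $3$-sequence has at most $V$ terms.

(a) We prove by induction on $J$ that a subfamily with no $J$-sequence longer than a real number $v\ge1$ has at most $v^{J-1}(\varphi+1)^{Jv^{1/J}}$ members.

Each member misses exactly $\varphi$ elements of $[n]\setminus X$. While at least two members remain, some element is therefore missed by at least one member and by at most a fraction $\varphi/(\varphi+1)$ of the members. Remove the members that miss it, call them a block, and continue. Each removal divides the size of the family by at most $\varphi+1$.

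Let $a_i\ge1$ be the greatest length of a $(J-1)$-sequence in block $i$. These sequences, followed by the last remaining member, form a $J$-sequence. So $1+\sum a_i\le v$, which settles $J=1$.

For $J>1$, at most $v^{1/J}$ blocks have $a_i>v^{(J-1)/J}$. By induction, the other blocks and the last member together contain at most $v^{J-1}(\varphi+1)^{(J-1)v^{1/J}}$ sets. Restoring the blocks in reverse order gives the claim. Now take $J=3$.

(b) Suppose that $Y_1,\dots,Y_{V+1}\in\mathcal N(X)$ satisfy $|Y_i\setminus Y_j|\ge V$ for $i\ne j$. Specialize the vectors $v_e$, $e\notin X$, into a coordinate subspace $\mathbb R^{k+1}$, and take the vectors of $X$ independent in its complement. Make coordinate $i$ of $v_e$ zero when $e\in Y_i$, and leave the other coordinates generic.

Then $v_{Y_i}$ is a multiple of the monomial omitting coordinate $i$. It is nonzero, since the $V$ indices $j\ne i$ can be matched to distinct elements of the sets $Y_i\setminus Y_j$. The vectors $v_{Y_i}\wedge v_X$ are thus independent for this choice, and hence for the generic choice. This is a contradiction.

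So there are at most $V$ centres $Y_i\in\mathcal N(X)$ such that every member $Y$ has $|Y_i\setminus Y|<V$ for some $i$. Let the $i$-th kernel be the intersection of all members that satisfy this inequality. Starting with $Y_i$, choose such members one at a time, each reducing the current intersection. In reverse order they form a $1$-sequence. By (2), the kernel has at least $k-V^2$ elements.

(c) For each intersection $B$, choose $Y_B\in\mathcal B$ with $Y_B\cap X=B$ and $|Y_B\setminus X|=k$. In degree $k+|B|$, multiplication by $v_{X\setminus B}$ annihilates the non-conflicting sets and the other $Y_{B'}$, but not $Y_B$. So there are at most $\delta(X)$ intersections. They form a down-set, which gives the remaining assertions.

(d) Otherwise, passing to subsets, we find disjoint $X'\in\mathcal A$ and $Y'\in\mathcal B$ of total size $u+1$. By symmetry assume $|Y'|>u/2$. The sets $Y'-e$, $e\in Y'$, form a $1$-sequence in $\mathcal N(X')$, contrary to (2). ■

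A member of a container is *isolated* if it conflicts with no member of the other side. Let $\mathcal A^0$ and $\mathcal B^0$ be the families of isolated members. They belong to every closed pair in the container.

Let $V\le u/2$, and suppose that $Y\in\partial^i\mathcal B$ conflicts with $X\in\mathcal A$. Some superset of $Y$ in $\mathcal B$ has $i$ further elements. They lie in $X$ by (d), so $i\le\log V$ by (c). Applying Lemma 2 to the successive families $\partial^i\mathcal B$, we obtain
$$\operatorname{rk}_{u+j}\mathcal B-\operatorname{rk}_{u+j}\mathcal B^0\le2^j(1+\log V)N. \tag{3}$$

The next lemma uses the algorithm of Kleitman and Winston [11], with loss of rank in place of degree.

**Lemma 4.** *For $V\in\{\frac12,1,2,4,\dots\}$, the closed pairs with both families nonempty are covered by $2^{O(V^{-1/6}N\log(\varphi+2))}$ $V$-containers. The implied constant is absolute.*

Proof. The largest container is a $2^{u+3}$-container. By summing a geometric series, it suffices to cover the closed pairs of one $V$-container, $V\ge1$, by the stated number of $(V/2)$-containers.

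On each side, the rank in dimension $u+3$ exceeds the rank of the isolated members by at most $\Phi=C_0\sqrt VN$, with $C_0$ absolute. This follows from (3) if $V\le u/2$, and from $2^u=O(\sqrt uN)$ otherwise.

Choose $X_1,X_2,\ldots\in\mathcal A$ for as long as $\mathcal N(X_i)$ contains a set $Y_i$ outside the earlier neighbourhoods. Multiplication by the $v_{X_i}$ shows that the $v_{Y_i}$ are independent modulo $\langle\mathcal B^0\rangle$. So at most $\Phi$ neighbourhoods cover $\mathcal B\setminus\mathcal B^0$. The container therefore has at most
$$Q=4\Phi V^2(\varphi+1)^{3V^{1/3}}$$
non-isolated members.

Let $(\mathcal X,\mathcal Y)$ be a closed pair in the container. While the current container has a member with $\delta>V/2$, take the first one in a fixed order, say $X\in\mathcal A$.

- If $X\in\mathcal X$, record $X$ and delete from $\mathcal B$ all sets conflicting with $X$.
- If $X\notin\mathcal X$, delete $X$ and its supersets from $\mathcal A$.

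The result is a $(V/2)$-container that contains $(\mathcal X,\mathcal Y)$. It is determined by the recorded members, all of which were non-isolated at the start. Members isolated at the start are never deleted, so at most $M=4\Phi/V$ members are recorded. The logarithm of the number of outcomes is at most
$$M\log(3Q/M)=O\big(V^{-1/2}N\cdot V^{1/3}\log(\varphi+2)\big).\qquad ■$$

A $\frac12$-container has no conflicts, so it contains at most one closed pair. This completes the proof of Theorem 1(a).

For the sharp constant we need a local description of a container. Suppose that the members of a family contain a common set and have at most $L$ further elements each. Take a minimal subfamily such that any set of at most $L$ elements that avoids a member of the family also avoids a member of the subfamily. We call its members *representatives*.

There are at most $\binom{2L}{L}$ representatives. This follows from minimality and Bollobás's theorem [12]: if sets $A_i,B_i$ of size at most $L$ satisfy $A_i\cap B_j=\varnothing$ exactly when $i=j$, then there are at most $\binom{2L}L$ indices.

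A *cell of class $k$* is a triple $g=(k,T,T')$, where $T,T'\subseteq[n]$ are disjoint and
$$k-L\le|T|\le k,\qquad u-k-L\le|T'|\le u-k.$$
It *covers* the edges $(Y,X)$ of class $k$ with $Y\supseteq T$ and $X\supseteq T'$.

**Lemma 5.** *For an integer $1\le V\le u/2$, the edges of a $V$-container are covered by $O_V(N)$ cells.*

Proof. Work in dimension $u+V$. By (3), some family $\mathcal B^*\subseteq\mathcal B$ of size $O_V(N)$ spans $\langle\mathcal B\rangle$ modulo $\langle\mathcal B^0\rangle$.

Let $(Y,X)$ be an edge of class $k$. From each kernel of $\mathcal N(X)$ not contained in $Y$, choose an element outside $Y$. Let $Q$ be the set of chosen elements. Since $v_Y\wedge v_X\wedge v_Q\ne0$, and isolated $k$-sets meet $X$, some $k$-set $Y^*\in\mathcal B^*$ avoids $X\cup Q$. A kernel contained in $Y^*$ must be contained in $Y$. Hence $|Y\setminus Y^*|\le L$.

Let $T'\subseteq X$ be a kernel of $\mathcal N(Y^*)$. Fix representatives of the members of $\mathcal N(Y^*)$ that contain $T'$. One of them, $X^*$, avoids $Y\setminus Y^*$, and therefore avoids $Y$. So $Y$ contains a kernel $T$ of $\mathcal N(X^*)$.

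The cell $(k,T,T')$ covers the edge. At most $|\mathcal B^*|V^2\binom{2L}L$ cells arise in this way. ■

## 5. Structure of locally skew systems

The *distance* between two pairs of sets $(Y,X)$ and $(Y',X')$ is $|Y\triangle Y'|+|X\triangle X'|$. The following lemma is a skew two families inequality in which intersections are required only between nearby pairs of the same class. The container compensates for the missing conditions.

**Lemma 6.** *For every $\varepsilon>0$ and integer $V\ge1$ there is an integer $K\ge 1$ such that the following holds for all sufficiently large $u$ and all $\varphi$. Let $(\mathcal A,\mathcal B)$ be a $V$-container and let $0\le a\le L$. Let $(Y_i,X_i)$, $1\le i\le m$, be pairs of disjoint subsets of a finite set $\Omega\supseteq[n]$, with $|Y_i|=k_i-a$ and $|X_i|=u-k_i-1$. Assume:*

*(i) For each $i$ there are $K$ sets $Y\in\mathcal B$ of size $k_i$, not necessarily distinct, that avoid $X_i$ and whose differences $Y\setminus Y_i$ are pairwise disjoint and of size at most $L$. The same holds for $K$ sets $X\in\mathcal A$ of size $u-k_i$, with $X_i$ and $Y_i$ exchanged.*

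*(ii) If $i<j$, $k_i=k_j$, and the two pairs are within distance $K$, then $Y_i\cap X_j\ne\varnothing$.*

*Then $m\le(1+\varepsilon)2^{-a-1}N$.*

Proof. Take $\eta>0$ small in terms of $\varepsilon$, and put $d=u-a-1$. Enlarge $\Omega$ so that $|\Omega|=d+2s$, with $s$ as large as we wish. Put $h=\lfloor2\eta s\rfloor$ and $R_i=\Omega\setminus(X_i\cup Y_i)$. We call the sets in (i) *supporting*.

*1. The algebra.* Put $q=\lceil V/\eta\rceil$ and $d'=\lfloor(1-\eta)d/q\rfloor$. Colour $\Omega$ randomly with $q$ colours. For some colouring, at least $(1-\eta)m$ of the sets $X_i\cup Y_i$ have at least $d'$ elements of every colour. Keep only these pairs.

Choose linear forms $\xi_1,\dots,\xi_d$ on $\mathbb R^\Omega$ so that, for each colour, a separate group of $d'$ forms is supported on that colour. All remaining coefficients are generic. The minor on each $X_i\cup Y_i$ is nonzero, since its pattern of nonzero entries has a perfect matching. So the common kernel $U$ of the forms projects isomorphically onto each $\mathbb R^{R_i}$.

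Let $\sigma\in\Lambda^2U$ be nondegenerate, and put $\omega=\sigma^{s-h}$. Multiplication by $\omega$ is a bijection $\Lambda^hU\to\Lambda^{2s-h}U$. This is the linear Lefschetz theorem [13, Proposition 1.2.30].

Put $E=\omega\wedge\Lambda U$. In each degree, its dimension is at most the smaller of the dimensions of the source and the target. Hence
$$\dim E\le\binom{2s}h+2\sum_{j<h}\binom{2s}j\le(1+O(\eta))\binom{2s}h. \tag{4}$$
Write $\mathbb R^\Omega=W\oplus U$, with a basis of $W$ dual to the $\xi_j$. Then $\omega\wedge\Lambda\mathbb R^\Omega=\Lambda W\otimes E$, and the contractions $\iota_j$ with $\xi_j$ act on the first factor.

Let $\mathbf e_Z$, $Z\subseteq\Omega$, be the standard monomials. Call $Z$ *low* if it contains a member of $\mathcal B$ with at least $|Z|-h+a$ elements. Let $\mathcal L$ be the span of the vectors $\omega\wedge\mathbf e_Z$ with $Z$ low. Subsets of low sets are low, so $\mathcal L$ is closed under every $\iota_j$.

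*2. Many independent functionals on $\mathcal L$.* Choose $K_1$ with $(1-\eta^L)^{K_1}<\eta/3$, and then $K_2$ with $K_1V(1-\eta)^{K_2}<\eta/3$. Put $K=K_1+4(K_2+2L)$. For each pair, use only $K_1$ supporting sets on each side.

Call an $h$-set $H\subseteq R_i$ *good for $Y_i$* if

- $Y_i\cup H$ contains a supporting set $Y$, and
- for every supporting $Y$, the set $H$ meets each kernel of $\mathcal N(Y)$ that has more than $K_2$ elements in $R_i$.

Define *good for $X_i$* symmetrically. As $s\to\infty$, a random $H$ includes the elements of $R_i\cap[n]$ asymptotically independently with probability $\eta$. So for large $s$, at least a fraction $1-\eta$ of the sets $H$ are good on each side.

Form a matrix with rows $(i,H)$, where $H$ is good for $Y_i$, and columns $(j,H')$, where $H'$ is good for $X_j$. Its entry is the coefficient of $\mathbf e_\Omega$ in
$$(\omega\wedge\mathbf e_{Y_i\cup H})\wedge\mathbf e_{X_j\cup H'}.$$
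The rows correspond to vectors of $\mathcal L$, and the columns to functionals on $\mathcal L$.

Suppose that an entry is nonzero. Then $k_i=k_j$ by degree, and $Y_i\cup H$ avoids $X_j\cup H'$. Take supporting sets $Y\subseteq Y_i\cup H$ and $X\subseteq X_j\cup H'$. The set $X$ contains a kernel of $\mathcal N(Y)$ and avoids $H$. So $|X\cap R_i|\le K_2+L$. Since $|X_j\setminus X|\le|X\setminus X_j|\le L$, we get
$$|X_j\setminus X_i|=|X_j\cap R_i|\le K_2+2L.$$
Symmetrically, $|Y_i\setminus Y_j|\le K_2+2L$. The pairs are within distance $K$, so (ii) gives $i\ge j$.

The matrix is thus block triangular. By the Lefschetz theorem, a diagonal block would be invertible if all $H$ and $H'$ were allowed. Its rank is therefore at least $(1-2\eta)\binom{2s}h$. We obtain
$$m'\ge(1-3\eta)\,m\binom{2s}h \tag{5}$$
columns that are independent as functionals on $\mathcal L$.

*3. Boundary edges.* For a colour $c$, let $\mathcal L_c\subseteq\mathcal L$ be the sum of the spaces $\iota_j\mathcal L$ over the group of that colour. Fix a column $(i,H')$ and a supporting set $X\subseteq X_i\cup H'$.

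Suppose that this column does not vanish on $\mathcal L_c$. Then there are a low set $Z$ of size $k_i+1-a+h$ and an element $e\in Z$ of colour $c$ such that $Z-e$ avoids $X$. The set $Z$ contains some $Y\in\mathcal B$ with $|Y|\ge k_i+1$. By Lemma 3(d), $X\cap Y=\{e\}$ and $|X\cup Y|=u$. Hence $e\in B(X)$.

By Lemma 3(c), each column therefore vanishes on all but at most $V$ of the spaces $\mathcal L_c$. Consequently
$$\sum_c|\operatorname{in}\mathcal L\setminus\operatorname{in}\mathcal L_c|\ge(q-V)m'.$$

By (1), $\operatorname{in}\mathcal L$ consists of $\dim E$ down-sets in copies of the $d$-cube. A maximal chain leaves a down-set at most once. So at most $d\binom{d-1}{\lfloor(d-1)/2\rfloor}$ edges of the cube leave each of these down-sets.

Let $(A,i)\in\operatorname{in}\mathcal L\setminus\operatorname{in}\mathcal L_c$. By (1), the edge from $A$ to $A+j$ leaves the down-set for every $j\notin A$ in group $c$. By Chernoff's inequality, all but $o(N)$ sets $A\subseteq[d]$ miss at least $(1-\eta)d'/2$ indices of every group. Thus
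$$\big((q-V)m'-o(N)\dim E\big)\frac{(1-\eta)d'}2\le d\binom{d-1}{\lfloor(d-1)/2\rfloor}\dim E .$$
The binomial coefficient is $(1+o(1))2^{-a-2}N$. With (4) and (5), this gives $m\le(1+O(\eta)+o(1))2^{-a-1}N$. ■

## 6. Structure of the closed pairs in a container

We now prove the upper bound of Theorem 1(b). Fix $\varepsilon>0$ and a power of two $V\ge 2$ with $V^{-1/6}\le\varepsilon$. Take $K$ from Lemma 6. By Lemma 4, it suffices to show, for large $u$, that the set $\mathcal S$ of closed pairs in one $V$-container satisfies
$$\log|\mathcal S|\le(\tfrac34+2\varepsilon)N\log(\varphi+2L)+O_\varepsilon(N). \tag{6}$$

*1. Variables.* Cover the edges by cells as in Lemma 5. The distance between two cells is the distance between their pairs $(T,T')$.

For $S=(\mathcal X,\mathcal Y)\in\mathcal S$ and a cell $g=(k,T,T')$, choose representatives of the $k$-sets in $\mathcal Y$ that contain $T$ and avoid $T'$. Do the same for the $(u-k)$-sets in $\mathcal X$ that contain $T'$ and avoid $T$. Applying the defining property of representatives twice gives:

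> (7) If an edge covered by $g$ joins the family $\mathcal Y$ of $S$ to the family $\mathcal X$ of $S'$, then some $Y$-representative of $S$ and some $X$-representative of $S'$ in $g$ are disjoint.

At the cost of a factor $2^{O_\varepsilon(N)}$, assume that the numbers of representatives in each cell do not depend on $S$. List the elements of each representative outside $T\cup T'$. Regard each position in these lists as a *variable*, that is, a function of $S$. There are at most $C_VN$ variables, for some constant $C_V$. Each takes its values in the set $[n]\setminus(T\cup T')$ of its cell, which has at most $\varphi+2L$ elements.

Define the constants
$$p=\lceil C_VL/\varepsilon\rceil,\qquad \Delta_j=2^{(L+2)j}(K+4L),\qquad \theta=\frac1{L(2\Delta_p+3KL+1)}.$$

We pass to a spread subfamily, by the device familiar from [14]. If a variable takes one value on at least a fraction $\theta$ of $\mathcal S$, restrict $\mathcal S$ accordingly and replace the variable by that constant. If two different variables agree on at least a fraction $\theta$, restrict $\mathcal S$ and identify them. Each step eliminates a variable, so the total loss is a factor $2^{O_\varepsilon(N)}$. When no step is possible, each event of these two kinds has probability less than $\theta$ for a uniform $S\in\mathcal S$.

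Every representative is now a *formal set*, consisting of constants from $[n]$ and at most $L$ variables. Its *location* is its cell. We write $Y(S)$ for the value of a formal set $Y$ at $S$.

Formal sets $Y$ and $X$ of the same class whose locations are within distance $\Delta_p$ share a constant or a variable. Indeed, $Y(S)$ always meets $X(S)$. Without a common symbol, either two different variables agree, or a variable of one set equals a constant of the other. For each variable, at most $\Delta_p+L$ such constants are possible values. These events have total probability at most $L(2\Delta_p+3L)\theta<1$.

*2. Essential variables.* For every formal $Y$-set put $Y^{(p)}=Y$. For $j=p-1,\dots,0$, let $Y^{(j)}\subseteq Y^{(j+1)}$ be minimal subject to two conditions: it contains all constants of $Y$, and it meets all formal $X$-sets of its class located within $\Delta_j$.

For some $j$, at most $C_VN/p$ sets have $Y^{(j)}\ne Y^{(j+1)}$. Fix this $j$, put $\Delta=\Delta_j$, and call the sets $Y^{(j)}$ *reduced*.

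The values of the variables in the reduced sets determine $S$. For if $S$ and $S'$ agree on them, then in every cell each $Y(S)$ meets each $X(S')$, and each $Y(S')$ meets each $X(S)$. By (7), the union of the two closed pairs has no conflicts. So $S=S'$.

Discard the reduced sets with $Y^{(j)}\ne Y^{(j+1)}$. They contain at most $\varepsilon N$ variables. Each remaining reduced set has two properties.

- It meets all formal $X$-sets of its class located within $2^{L+2}\Delta$.
- Each of its variables $x$ has a *witness*: a formal $X$-set of its class, located within $\Delta$, that meets it exactly in $x$.

Let $\nu$ be the number of variables in the remaining sets, counted separately in each class. To prove (6), it suffices to show that
$$\nu\le\tfrac34(1+\varepsilon)N. \tag{8}$$

*3. A forest.* We remove private points in rounds, as Tuza [15] does for set pairs, and record which sets merge. Below, *dummies* are new elements that are neither constants nor variables.

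Fix a class $k$ and put $\kappa_a=3\cdot2^{L-a}\Delta$ for $0\le a\le L$. We construct *nodes* of levels $0,\dots,L$. A node $Z$ of level $a$ is a set of size $k-a$, equipped with a location and a *partner* $X(Z)$ disjoint from $Z$. Different nodes may be equal as sets.

On each level, the *active* nodes form a minimal subfamily containing all variables of that level. Each active node $Z$ therefore has a *private* variable $x(Z)$, which belongs to no other active node of its level. We maintain the following condition.

> (9) If $Z,Z'$ are different nodes of level $a$ with locations within $\kappa_a$, then $X(Z)$ meets $Z'$.

For level $0$, take a minimal subfamily of the remaining reduced sets of class $k$ that contains all their variables. Pad its members to size $k$ with dummies. Let $X(Z)$ be a witness of $x(Z)$, with $x(Z)$ deleted. Condition (9) holds because $x(Z)$ is private and $\kappa_0+\Delta\le2^{L+2}\Delta$.

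To pass from level $a$ to level $a+1$, divide the active nodes into groups. Choose an ungrouped node $Z$ with the smallest partner, and call it the *leader*. Its group consists of all ungrouped active nodes $Z'$, located within $\kappa_{a+1}$ of it, for which $Z'-x(Z')=Z-x(Z)$. Their common *parent* is the set $P=Z-x(Z)$, with the location of $Z$. Repeat until all active nodes are grouped.

Obtain $X(P)$ from $X(Z)$ as follows. For every active $Z'$ of level $a$ with $x(Z')\in X(Z)$, delete $x(Z')$. If $Z'-x(Z')\ne P$, insert in its place an element of $(Z'-x(Z'))\setminus P$. Such an element exists, since the two sets have equal size. The new partner avoids $P$ and all variables removed so far.

We verify (9). Let $P'$ be another parent located within $\kappa_{a+1}$ of $P$, with leader $Z'$. The grouping rule shows that $P'\ne P$ as sets. The set $X(Z)$ meets $Z'$. If it meets $P'$, the common element is retained. Otherwise $x(Z')$ is replaced by an element of $P'$.

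Let $\operatorname{ch}(P)$ be the number of children of $P$. By (9), $X(Z)$ contains the private variables of all the other children, and these are deleted without replacement. By the choice of the leader,
$$|X(P)|\le|X(Z')|-(\operatorname{ch}(P)-1)\quad\text{for every child }Z'\text{ of }P. \tag{10}$$

No variables remain on level $L$. We have a forest whose roots are the inactive nodes. Let $\mathcal P_a$ be the set of nodes of level $a$, over all classes. In each class, each variable is removed exactly once. Hence
$$\nu=\sum_{a\ge2}|\mathcal P_a|+\nu_0,\qquad \nu_0=\sum_{P\in\mathcal P_1}\operatorname{ch}(P)+\sum_{a\ge2}\sum_{P\in\mathcal P_a}(\operatorname{ch}(P)-1). \tag{11}$$

*4. Supporting sets.* Let $P$ be a node of class $k$. Let $(Y^+,X^+)$ be any disjoint pair with
$$Y^+\supseteq P,\quad X^+\supseteq X(P),\quad |Y^+|\le k,\quad |X^+|\le u-k .$$
Following leaders down from $P$, we reach a formal set $Y$ and a witness $X$. Their constants lie in $Y^+$ and $X^+$ respectively. The set $Y$ has the location of $P$, and $X$ is located within $\Delta$ of it. So the pair is within distance $\Delta+2L$ of the location of $P$.

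The pair also satisfies condition (i) of Lemma 6. At most $\Delta+L$ elements of $X^+$ are possible values of a variable of $Y$. Since $L\theta(\Delta+L+KL)<1$, we can successively choose $K$ members $S\in\mathcal S$ at which the variables of $Y$ avoid $X^+$ and all their previously chosen values. The sets $Y(S)$ are supporting. The same argument applies to $X$.

For $a\ge2$, take the pairs $(P,X(P))$, $P\in\mathcal P_a$, with partners padded by dummies to size $u-k-1$. Pairs within distance $K$ have locations within $K+2(\Delta+2L)\le3\Delta\le\kappa_a$. So (9) gives condition (ii), and Lemma 6 yields
$$\sum_{a\ge2}|\mathcal P_a|\le(1+\varepsilon)N\sum_{a\ge2}2^{-a-1}=\tfrac14(1+\varepsilon)N. \tag{12}$$

*5. The remaining term.* In each class, order the trees by non-increasing level of the root, and order the children of every node. This orders the nodes of level $1$.

Let $P\in\mathcal P_1$ lie in a tree with root $R$. Consider the siblings of $P$ and of its ancestors; a root has no siblings. Form $X^+(P)$ by adding to $X(R)$ the private variables of all the earlier siblings. Let $\lambda(P)$ be $\operatorname{ch}(P)-1$ plus the number of all the later siblings.

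The set $P$ consists of $R$ and the private variables on the path from $P$ to $R$. So $X^+(P)$ avoids $P$. Applying (10) along the path from $R$ to a child of $P$ gives
$$|X^+(P)|\le u-k-1-\lambda(P).$$

Every node of positive level that has a later sibling contributes to $\lambda(P)$ for some $P\in\mathcal P_1$ equal to it or below it. Therefore
$$\sum_{P\in\mathcal P_1}(\lambda(P)+1)\ge\nu_0 .$$

For each $P$, take new dummies $y_0,\dots,y_{\lambda(P)}$ and list the pairs
$$\big(P+y_i,\;X^+(P)\cup\{y_0,\dots,y_{i-1}\}\big),\qquad 0\le i\le\lambda(P).$$
Pad the second sets to size $u-k-1$. Step 4, applied to the root, gives condition (i). For condition (ii), consider an earlier pair belonging to $P'$ and a later pair belonging to $P$, in the same class.

- If $P'=P$, the required common element is a dummy.
- If $P'\ne P$ are in the same tree, it is the private variable of the branch leading to $P'$ at the point where the two paths separate.
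- If the trees are different, let $a$ be the level of the root $R$ above $P$. By the order of the trees, there is a node $Z\subseteq P'$ of level $a$ on the path from $P'$ to its root. If the pairs are within distance $K$, the locations of $Z$ and $R$ are within $3\Delta+\sum_{i=a+1}^L\kappa_i=\kappa_a$. By (9), $X(R)$ meets $Z$.

Lemma 6 with $a=0$ now gives $\nu_0\le\frac12(1+\varepsilon)N$. With (11) and (12), this proves (8), and hence (6). Theorem 1 is proved. ■

## 7. Pairs of classes and intersecting families

**Proof of Theorem 2.** The lower bounds were obtained in Section 3. Passing to the dual function $1-f(\bar x)$ exchanges the two classes, up to complementation of points. So $\Psi_\varphi\le\psi_\varphi^2$, which settles the first case.

Let $\varphi/\sqrt n\to\infty$. By the same duality, it suffices to show that the functions with $|D_0|\ge2^{n-1}$ have only $2^{o(N\log\varphi)}$ different cores.

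Let $(\mathcal X,\mathcal Y)$ be the closed pair of such a core, assumed nonempty. Choose a minimal $\mathcal G\subseteq\mathcal X$ such that $\mathcal Y$ consists of the sets conflicting with no member of $\mathcal G$. Let $\mathcal F$ be the down-set generated by $\mathcal G$.

For each $X\in\mathcal G$ there is an edge $(Y,X)$ in which $Y$ conflicts with no other member of $\mathcal G$. Multiplication by these $v_Y$ in dimension $u$ shows that the $v_X$ are independent modulo $\langle\partial\mathcal F\rangle$. By Lemma 2, the down-set $\mathcal D=\operatorname{in}\langle\mathcal F\rangle$ has at least $|\mathcal G|$ maximal members. This part of the argument applies to every closed pair and gives $|\mathcal G|\le N$, which yields the weaker estimate mentioned in Section 1.

We claim that $|\mathcal G|=o(N)$. Suppose that $|\mathcal G|\ge\varepsilon N$ for a fixed $\varepsilon>0$. Choose $j=u/2-O_\varepsilon(\sqrt u)$, with $j\le u/2$ and $\binom uj\le\varepsilon N/2$. By the LYM inequality, at least $\varepsilon N/2$ maximal members of $\mathcal D$ have size at least $j$. A random maximal chain meets one of them with probability at least $\varepsilon/2$. Hence $\mathcal D$ has density at least $\varepsilon/2$ on level $j$, and that level of $\mathcal D$ generates an up-set of size at least $\varepsilon2^u/4$.

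Let $\mathcal I\subseteq\Lambda\mathbb R^n$ be the ideal generated by the monomials $\mathbf e_X$ with $X\in\mathcal F$ and $|X|=j$. Map $\mathbb R^n$ onto $\mathbb R^u$ by sending the basis vectors to the $v_e$. By (1), the image of $\mathcal I$ has dimension at least $\varepsilon2^u/4$.

Lift a basis of this image to $\mathcal I$, and multiply it by the $2^\varphi$ monomials in a basis of the kernel of the map. The products are independent, as their terms of lowest degree in the kernel show. So $\dim\mathcal I\ge\varepsilon2^n/4$. In other words, for at least a fraction $\varepsilon/4$ of the points $z$, the zero coordinates of $z$ include a $j$-set of $\mathcal X$.

All but $o(2^n)$ points have at most $n/2+\varphi/8$ zero coordinates. A point with both properties is within distance $n/2+\varphi/8-j\le3\varphi/4$ of the core. It is therefore at distance more than $\varphi/4$ from $D_0$. But by Harper's inequality [16], only $o(2^n)$ points are that far from a set of size at least $2^{n-1}$, since $\varphi/\sqrt n\to\infty$. This proves the claim.

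Now fix $V$ and apply Lemma 4. Inside a $V$-container, the closed pair is determined by the non-isolated members of $\mathcal G$. These are $o(N)$ sets chosen among at most $N(\varphi+2)^{O_V(1)}$, by the proof of that lemma. The logarithm of the number of cores in question is thus at most $(O(V^{-1/6})+o(1))N\log\varphi$. Let $V\to\infty$. ■

**Proof of Theorem 3.** Only the upper bound remains. Repeat Section 6 with $\mathcal S$ restricted to the closed pairs with $\mathcal X=\mathcal Y$. Include with every cell $(k,T,T')$ its mirror image $(u-k,T',T)$.

Choose random signs $\chi_e$, $e\in[n]$, and put
$$\chi(g)=\sum_{e\in T}\chi_e-\sum_{e\in T'}\chi_e .$$
The sum has at least $u-2L$ terms. So for some choice of signs, only $o(N)$ cells have $|\chi(g)|\le\Delta_p$. Discard their reduced sets as well; they contain $o(N)$ variables.

Build the forests separately for the positive and the negative cells, and let $\nu_+$ and $\nu_-$ be the corresponding numbers of variables. Cells of opposite signs are more than $2\Delta_p$ apart, so condition (ii) of Lemma 6 imposes nothing between their pairs. Steps 4 and 5 apply to the two forests together and give
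$$\nu_++\nu_-\le\tfrac34(1+\varepsilon)N.$$

If an edge joins two symmetric closed pairs, so does its mirror image. Mirroring changes the sign of $\chi(g)$. By (7), a symmetric closed pair is therefore determined by the variables of the discarded sets together with those of either sign alone. In (6), the constant $\frac34$ may thus be replaced by $\frac38$. ■

## 8. Concluding remarks

The tables of [1] require both classes to be nonempty. For $\varphi\le(\frac13-\gamma)n$, with $\gamma>0$ fixed, this requirement does not change Theorem 2. In the first case of the theorem, the construction already gives two nonempty classes. In the second, every set $X$ of Section 3 has $(\frac12+o(1))u$ elements. So all sets of size at most $\varphi$ can be added to the zeros without creating a conflict, and then the origin belongs to $D_0^\varphi$.

Kleitman's asymptotic formula is attained by functions that are chosen freely on one layer. The cores constructed in Section 3 use a number of layers that grows with $b$, and each local choice specifies several coordinates among about $\varphi$. The factor $\log\varphi$ comes from these choices. The constant $\frac34=\sum_{h\ge2}h2^{-h-1}$ measures how densely they can be packed.

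Two questions remain open. For fixed $\varphi\ge1$ we have determined only the order of $\log\psi_\varphi(n)$. For $\varphi\sim\alpha\sqrt n$, with $\alpha>0$ fixed, we know only that $\log\Psi_\varphi(n)/(N\log\varphi)$ lies asymptotically between $\frac34$ and $\frac32$.
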